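# CONVEX MULTIOBJECTIVE PROBLEMS THAT ARE NOWHERE STABLE IN THE PARETO SENSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Tanino's conjugate duality, which rests on weak efficiency, a convex problem with finitely many parameters is stable at all interior parameter values. Part I shows that with Pareto efficiency it may be stable at none. For every pointed closed convex cone with interior in $R^p$, $p\geq 3$, and every number $m\geq 2$ of parameters, we construct a compact convex problem with the following property. At each interior parameter value, the efficient values without an operator multiplier form a set of full Hausdorff dimension $p-1$. For $R^3_+$ the same happens with $C^\infty$ convex objectives, two linear constraints and every right-hand side.

Part II shows that these dimensions are optimal. A convex problem is stable at almost every parameter value if $m=1$, if $p\leq 2$ and its epigraph is closed, or if its epigraph and the cone are definable in an o-minimal structure.

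## 1. Introduction

This paper asks how much of convex conjugate duality survives when weak efficiency is replaced by Pareto efficiency. Tanino [1] (see also [2]) compared several suprema in $R^p$ and selected the one based on weak efficiency. With this choice, convexity and an interior point condition yield a subgradient at every point of the infimal set, and hence strong duality with dual attainment ([1], Proposition 6.3, Theorem 7.1 and Corollary 7.1). He closes by observing that Pareto efficiency would be preferable in practice. Kawasaki [3] and, more recently, Dinh and Long [4] also work with weak efficiency.

The Pareto theory goes back to Tanino and Sawaragi ([5], [6]). Its standard existence theorems provide multipliers at *properly* efficient points. In linear problems all efficient points are covered (see Boţ, Grad and Wanka [7]). García-Castaño and Melguizo Padial ([8], [9]) treat more general efficient points by replacing linear operators with convex processes. A linear multiplier is easily seen to be missing at special parameter values (Example 2.1 below). Such examples leave open whether Tanino's theorem holds in the Pareto sense after a small change of the parameter. We know of no earlier answer to this question.

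In the first part we show that it does not. For every ordering cone allowed in [1], with $p\geq 3$ objectives and $m\geq 2$ parameters, there is a compact convex problem that is unstable at every interior parameter value. At each of them the dual misses a subset of the efficient set of Hausdorff dimension $p-1$ (Theorem 4.1). For the cone $R^3_+$ there is an example with $C^\infty$ data and two linear constraints (Theorem 5.1).

In the second part we determine the limits of this phenomenon. With one parameter the unstable values are countable (Theorem 6.1). With two objectives and a closed epigraph they form a null set (Theorem 6.2), which may nevertheless have dimension $m$ when $m\geq2$ (Proposition 5.1). For definable data they form a set of lower dimension (Theorem 7.1), and consequently the smooth example cannot be made real analytic.

# Part I: Nowhere Stable Problems

## 2. Pareto multipliers and Pareto stability

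Throughout, $m,p\geq1$, and $D\subset R^p$ is a pointed closed convex cone with nonempty interior. Its dual cone is $D^0$. We write $\operatorname{ri}$ for the relative interior, $T^*$ for the transpose, $\dim_H$ for Hausdorff dimension and $\mathcal H^k$ for Hausdorff measure. For $Y\subset R^p$ let
$$P\text{-}\min Y=\{y\in Y: y-d\notin Y\ \ \forall d\in D\setminus\{0\}\},\qquad P\text{-}\max Y=-P\text{-}\min(-Y).$$

Let $X$ be a linear space and let $\varphi:X\times R^m\to R^p\cup\{+\infty\}$ be convex with respect to $D$. As in [1], consider
$$(\mathrm P_u)\qquad \underset{x}{\text{minimize}}\ \ \varphi(x,u).$$
The *epigraph* of this problem is the convex set
$$E=\{(u,y)\in R^m\times R^p: y\in\varphi(x,u)+D\text{ for some }x\}.$$
We put
$$E(u)=\{y:(u,y)\in E\},\qquad V(u)=P\text{-}\min E(u),\qquad \Omega=\operatorname{int}\{u:E(u)\neq\emptyset\}.$$
Thus $V(u)$ is the set of efficient values of $(\mathrm P_u)$.

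The problem is called *closed* if $E$ is closed. It is called *compact* if $E=K+(\{0\}\times D)$ for a compact convex set $K$. Every such $K$ arises in this way: put $\varphi(x,u)=x$ for $(u,x)\in K$, and $+\infty$ otherwise.

**Definition 2.1** Let $y\in V(u)$. A linear map $T:R^m\to R^p$ is a *Pareto multiplier* at $(u,y)$ if
$$(u+v,\ y+Tv-d)\notin E\qquad\forall v\in R^m,\ \forall d\in D\setminus\{0\}.\tag{2.1}$$
The set of points of $V(u)$ without a Pareto multiplier is denoted by $N(u)$. The problem is *Pareto stable* at $u$ if $N(u)=\emptyset$. We put $\Sigma=\{u\in R^m:N(u)\ne\emptyset\}$.

**Remark 2.1** No sign or rank condition is imposed on $T$. For a compact problem, $E$ may be replaced by $K$ in (2.1), and $E(u')=V(u')+D$ for all $u'$. Hence (2.1) is then equivalent to
$$y-Tu\in P\text{-}\min\bigcup_{u'}[V(u')-Tu'].$$
This is the definition of a subgradient in Section 6 of [1], with Pareto efficiency in place of weak efficiency.

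The first two parts of the next lemma are standard.

**Lemma 2.1** *Let $y\in V(u)$.*

*(1) If $T$ is a Pareto multiplier at $(u,y)$, there is $\nu\in D^0\setminus\{0\}$ such that $\langle\nu,y'-y-T(u'-u)\rangle\geq0$ for all $(u',y')\in E$.*

*(2) If $u\in\Omega$, there are $\mu\in D^0\setminus\{0\}$ and $\lambda\in R^m$ such that*
$$\langle\mu,y'-y\rangle\geq\langle\lambda,u'-u\rangle\qquad\forall(u',y')\in E.\tag{2.2}$$
*If $\mu\in\operatorname{int}D^0$, every $T$ with $T^*\mu=\lambda$ is a Pareto multiplier.*

*(3) Let $A=\{(u+v,y+Tv):v\in R^m\}$. If $(u,y)\in\operatorname{ri}(E\cap A)$, then $T$ is a Pareto multiplier.*

(Proof) (1) The convex set $\{y'-y-T(u'-u):(u',y')\in E\}$ contains $0$ and does not meet $-\operatorname{int}D$. Separate the two sets.

(2) Take a supporting hyperplane of $E$ at the boundary point $(u,y)$. Then $\mu\in D^0$ because $E+(\{0\}\times D)=E$, and $\mu\neq0$ because $u\in\Omega$. If $T^*\mu=\lambda$ and $(u+v,y+Tv-d)\in E$, then (2.2) gives $\langle\mu,d\rangle\leq0$. For $\mu\in\operatorname{int}D^0$ and $d\in D$ this forces $d=0$.

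(3) Suppose that $(u+v,y+Tv-d)\in E$ with $d\in D$. Then $(u+v,y+Tv)\in E\cap A$, so $(u-\varepsilon v,y-\varepsilon Tv)\in E$ for some $\varepsilon>0$. By convexity, $y-\frac{\varepsilon}{1+\varepsilon}d\in E(u)$. Hence $d=0$. ∎

**Example 2.1** Let $D=R^2_+$, and minimize $(x_1^2,x_2)$ subject to $x_2^2-x_1\leq u$. Then $0\in V(0)$. By Lemma 2.1(1) and differentiation at $x=0$, a Pareto multiplier there must have the form $Tv=(0,\sigma v)$. The point $x=(0,-\varepsilon)$, with $v=\varepsilon^2$, violates (2.1) for small $\varepsilon>0$. Thus $0\in\Sigma$.

We now explain the meaning of $N(u)$ for duality. The set of values of the Pareto conjugate dual of $(\mathrm P_u)$ is
$$\Delta(u)=\bigcup_T P\text{-}\min\{y'-T(u'-u):(u',y')\in E\}.$$
Recall the Pareto supremum (S2) of [1]: $y\in P\text{-}\sup Y$ if and only if
$$y\notin Y-(D\setminus\{0\})\quad\text{and}\quad y-(D\setminus\{0\})\subset Y-(D\setminus\{0\}).$$
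The next proof adapts the usual argument for converse duality (cf. Jahn [10] and [6]).

**Proposition 2.1** *For a compact problem and $u\in\Omega$,*
$$P\text{-}\sup\Delta(u)=V(u),\qquad P\text{-}\max\Delta(u)=V(u)\setminus N(u).$$

(Proof) We may take $u=0$. It suffices to prove that
$$\Delta(0)-(D\setminus\{0\})=R^p\setminus E(0).\tag{2.3}$$
Indeed, (2.3) gives the first formula. The second then follows from $P\text{-}\max Y=Y\cap P\text{-}\sup Y$ and Definition 2.1.

A point of $E(0)$ belongs to each set $\{y'-Tu':(u',y')\in E\}$, so it cannot dominate a Pareto minimal point of that set. This gives one inclusion in (2.3).

Conversely, let $y\notin E(0)$. Strict separation gives $\mu\in D^0$ and $\lambda$ such that
$$\psi(\lambda):=\min_{(u',y')\in K}\,[\langle\mu,y'\rangle-\langle\lambda,u'\rangle]>\langle\mu,y\rangle.\tag{2.4}$$
Since $K$ is compact, we may perturb $\mu$ so that $\mu\in\operatorname{int}D^0$. Fix this $\mu$.

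The function $\psi$ is continuous and unbounded below. It is therefore not constant on the set of $\lambda$ satisfying (2.4). All minima attained at points with $u'=0$ have the same value. Hence for some $\lambda$ satisfying (2.4) there is a minimizer $(\bar u,\bar y)$ with $\bar u\neq0$.

Take $e\in\operatorname{int}D$ with $\langle\mu,e\rangle=1$, and put
$$\alpha=\psi(\lambda)-\langle\mu,y\rangle>0,\qquad z=\bar y-\langle\lambda,\bar u\rangle e-y-\alpha e,\qquad Tv=\langle\lambda,v\rangle e+\frac{\langle\bar u,v\rangle}{|\bar u|^2}z .$$
Then $\langle\mu,z\rangle=0$ and $T^*\mu=\lambda$. The point $\bar y-T\bar u=y+\alpha e$ minimizes $\langle\mu,\cdot\rangle$ on $\{y'-Tu':(u',y')\in E\}$. So it belongs to $\Delta(0)$, and (2.3) follows. ∎

Thus, in the compact case, $N(u)$ is exactly the part of the efficient set that dual solutions fail to produce.

## 3. Two auxiliary constructions

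We need a local obstruction to multipliers, and a device that places this obstruction over every parameter value.

A vector $v\in R^2$ is *lexicographically positive* if its first nonzero coordinate is positive. (For lexicographic orders in multiobjective duality, see Martínez-Legaz [11].) Define the compact convex set
$$L=\{(v,s)\in[-1,1]^2\times[-1,1]:\ v_1\geq0,\ \ s^2\leq v_2+\sqrt{v_1}\,\}.$$
It contains the origin.

**Lemma 3.1** *(1) If $(v,s)\in L$, then either $v$ is lexicographically positive or $(v,s)=0$.*

*(2) Let $T$ be a linear map from $R^2$ into a two-dimensional space containing a vector $d\neq0$. Then there are $(v,s)\in L$ and $\varepsilon>0$ such that $sd=Tv-\varepsilon d$.*

(Proof) (1) This is immediate from the definition.

(2) The composition of $T$ with the quotient by the line $Rd$ has a nontrivial kernel. Hence $T\bar v=\sigma d$ for some $\bar v\ne0$ and $\sigma\in R$. After a change of sign, $\bar v$ is lexicographically positive. For small $\varepsilon>0$ we have
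$$\varepsilon^2(\sigma-1)^2\leq\varepsilon\bar v_2+\sqrt{\varepsilon\bar v_1},$$
both when $\bar v_1>0$ and when $\bar v_1=0<\bar v_2$. Take $(v,s)=\varepsilon(\bar v,\sigma-1)$. ∎

The second construction is a variant of the digit coding behind Lebesgue's space-filling curve.

**Lemma 3.2** *There are a compact set $C\subset[0,1]$ and continuous maps $q:C\to[0,1]^2$ and $g:C\to[0,1]$ such that, for every $u\in[0,1]^2$, the compact set*
$$\Gamma(u)=\{(t,g(t)):t\in C,\ q(t)=u\}$$
*has Hausdorff dimension $2$.*

(Proof) For $i=0,1,2,3$ let $J_i=\{(4k+i)^2:k\geq1\}$. Let $C$ consist of the numbers $t=\sum_{n\geq1}t_n2^{-n}$ with $t_n\in\{0,1\}$ and $t_n=0$ for $n\in J_0$. No admissible sequence is eventually equal to $1$. Hence the continuous map from the compact space of admissible sequences onto $C$ is injective, and the digits are continuous functions on $C$. Put
$$q_i(t)=\sum_{k\geq1}t_{(4k+i)^2}\,2^{-k}\quad(i=1,2,3),\qquad q=(q_1,q_2),\qquad g=q_3 .$$

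Given $u$, fix the digits in $J_1\cup J_2$ so that $q(t)=u$. Choose the digits outside $J_0\cup J_1\cup J_2$ independently and uniformly. The law $\rho$ of $(t,g(t))$ is a probability measure on $\Gamma(u)$.

If $(t,g(t))$ lies in a given set of diameter at most $2^{-n}$, there are at most three possibilities for $(t_1,\dots,t_n)$ and at most three for $(t_{(4k+3)^2})_{k\leq n}$. Each pair of possibilities prescribes at least $n-\sqrt n$ random digits in nonsquare positions and $n$ random digits in $J_3$. So the set has $\rho$-measure at most $9\cdot2^{-2n+\sqrt n}$. The mass distribution principle gives $\dim_H\Gamma(u)\geq2-\varepsilon$ for every $\varepsilon>0$. ∎

## 4. A nowhere stable problem for an arbitrary cone

When $p\geq3$, the boundary of $D^0$ contains a continuum of directions. We let uncountably many of them expose faces of $E$ built from $L$. These faces can be translated independently in the parameter space, and $q$ distributes them over a whole square.

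**Theorem 4.1** *Let $p\geq3$ and $m\geq2$, and let $D\subset R^p$ be any pointed closed convex cone with nonempty interior. There is a compact convex problem with $\Omega=(0,1)^m$ such that*
$$\dim_HN(u)=p-1\qquad\text{for every }u\in\Omega .$$
*In particular, $V(u)\neq P\text{-}\max\Delta(u)$ for every $u\in\Omega$.*

(Proof) The set $V(u)$ lies in the boundary of a convex subset of $R^p$. Hence $\dim_HN(u)\leq p-1$, and only the lower bound needs proof. In Steps 1–4 we assume that $p=3$ and $m=2$.

*Step 1: the construction.* Let $M$ be the set of unit vectors in the boundary of $D^0$. It is a closed curve, because $D^0$ has a planar convex body as a base. Hence there is an affine function $\tau:R^3\to R$ with $\tau(M)\supset[0,1]$. For $\mu\in M$, the set $D\cap\mu^\perp$ is a nonzero face of $D$, and so it contains an extreme ray of $D$. Consider the compact set
$$S=\{(\mu,d)\in M\times D:\ \tau(\mu)\in C,\ |d|=1,\ \langle\mu,d\rangle=0\}.$$

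For $(\mu,d)\in S$ write $t=\tau(\mu)$, and let $r\in[0,\frac12]$ be the distance from $q(t)$ to the boundary of $[0,1]^2$. Define
$$y_{\mu,d}=-\mu+(1+g(t))d,\qquad L_{\mu,d}=\{(q(t)+rv,\ y_{\mu,d}+rsd):(v,s)\in L\}.$$
Let $B_{\mu,d}$ be the closed ball in $R^2\times R^3$ with radius $r$ and centre $(q(t),y_{\mu,d}+r\mu)$.

The union of all the sets $L_{\mu,d}$ and $B_{\mu,d}$ is compact, by continuity of $q$ and $g$. Let $K$ be its convex hull, and let $E=K+(\{0\}\times D)$. The projection of $K$ on $R^2$ is $[0,1]^2$.

Fix $u\in(0,1)^2$ and $t\in C$ with $q(t)=u$, so that $r>0$. Choose $(\mu,d)\in S$ such that $\tau(\mu)=t$ and $d$ spans an extreme ray of $D$. We show that $y=y_{\mu,d}$ belongs to $N(u)$.

*Step 2: $y$ is efficient.* Note that $\langle\mu,y\rangle=-1$. Let $(\mu',d')\in S$, with associated radius $r'$. Since $\langle\mu,d'\rangle\geq0$, we have
$$\langle\mu,y'\rangle\geq-\langle\mu,\mu'\rangle\quad\text{for }(u',y')\in L_{\mu',d'},$$
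$$\langle\mu,y'\rangle\geq-(1-r')\langle\mu,\mu'\rangle-r'\quad\text{for }(u',y')\in B_{\mu',d'}.$$
Both bounds are at least $-1$, and both exceed $-1$ if $\mu'\neq\mu$. On $B_{\mu,d'}$ the value $-1$ is attained only at $(u,y_{\mu,d'})$, which belongs to $L_{\mu,d'}$.

Suppose that $(u,y-d_0)\in K$ with $d_0\in D$. Then $\langle\mu,y-d_0\rangle\leq-1$. Hence $(u,y-d_0)$ is a convex combination, with weights $\alpha_i>0$, of points
$$(u+rv^i,\ y_{\mu,d_i}+rs_id_i),\qquad(\mu,d_i)\in S,\quad(v^i,s_i)\in L.$$
The first component gives $\sum\alpha_iv^i=0$. By Lemma 3.1(1), all the $(v^i,s_i)$ vanish. The second component now gives
$$(1+g(t))d=d_0+(1+g(t))\sum\alpha_id_i .$$
Since $d$ spans an extreme ray and the $d_i$ are unit vectors in $D$, all the $d_i$ equal $d$. Thus $d_0=0$, and $y\in V(u)$.

*Step 3: $y$ has no multiplier.* Suppose that $T$ is a Pareto multiplier at $(u,y)$, and take $\nu$ from Lemma 2.1(1). The linear functional given by $(-T^*\nu,\nu)$ attains its minimum over $B_{\mu,d}$ at $(u,y)$. So this vector is a positive multiple of the inner normal $(0,\mu)$. Therefore $T$ maps $R^2$ into the plane $\mu^\perp$, which contains $d$.

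Take $(v,s)$ and $\varepsilon$ from Lemma 3.1(2). Then
$$(u+rv,\ y+T(rv)-r\varepsilon d)=(u+rv,\ y+rsd)\in L_{\mu,d}\subset E,$$
contrary to (2.1). Hence $y\in N(u)$.

*Step 4: the dimension.* Let $N_0(u)\subset N(u)$ be the set of all points $y$ obtained in this way. Take two of them, $y=-\mu+a$ and $y'=-\mu'+a'$, where $a=(1+g(t))d$ and $a'=(1+g(t'))d'$. Since $\langle\mu,a\rangle=\langle\mu',a'\rangle=0$,
$$|y-y'|^2=|\mu-\mu'|^2+|a-a'|^2+2\langle\mu,a'\rangle+2\langle\mu',a\rangle\geq|\mu-\mu'|^2+|a-a'|^2 .$$
Thus $y\mapsto(\tau(\mu),|a|-1)=(t,g(t))$ is a well-defined Lipschitz map from $N_0(u)$ onto $\Gamma(u)$. By Lemma 3.2, $\dim_HN(u)\geq2$.

*Step 5: arbitrary $p\geq3$ and $m\geq2$.* Take $\mu_0\in\operatorname{int}D^0$ and a three-dimensional subspace $\Pi$ containing $\mu_0$. Let $\pi$ be the orthogonal projection onto $\Pi$. There is $c>0$ such that
$$\langle\mu_0,\pi d\rangle=\langle\mu_0,d\rangle\geq c|d|\qquad\forall d\in D.$$
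Hence $\pi D$ is a pointed closed convex cone with interior in $\Pi$, and $\pi(D\setminus\{0\})=\pi D\setminus\{0\}$.

Let $K'\subset R^2\times\Pi$ and $N_0(\cdot)$ be the sets constructed above for $\pi D$. Writing $\bar u=(u_1,u_2)$, put
$$K=\{(u,y)\in[0,1]^m\times R^p:\ (\bar u,\pi y)\in K',\ |y-\pi y|\leq1\}.$$
Let $u\in(0,1)^m$, $\pi y\in N_0(\bar u)$ and $|y-\pi y|<1$. If $(u,y-d)\in K$ with $d\in D$, then $\pi d=0$ by Step 2, and so $d=0$. Thus $y\in V(u)$.

Given any $T$, apply Step 3 to the map $v\mapsto\pi T(v,0)$ on $R^2$. We obtain $v\in R^2$ and $d\in D\setminus\{0\}$ with
$$(\bar u+v,\ \pi y+\pi T(v,0)-\pi d)\in K'.$$
By convexity this remains true when $(v,d)$ is multiplied by any $\varepsilon\in(0,1)$. For small $\varepsilon$ it follows that
$$(u+\varepsilon(v,0),\ y+\varepsilon T(v,0)-\varepsilon d)\in K.$$
Hence $y\in N(u)$.

By Step 4, a subset of $N(u)$ has a Lipschitz map onto the product of $\Gamma(\bar u)$ and an open ball of dimension $p-3$. The product inequality for Hausdorff dimension ([12], Chapter 8) gives $\dim_HN(u)\geq p-1$. ∎

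**Remark 4.1** The set $K$ has nonempty interior, so every $u\in\Omega$ is the projection of an interior point of $K$. Thus the regularity condition of Corollary 7.1 in [1] holds at every $u\in\Omega$. Each point of $N(u)$ has a subgradient in the weak sense of [1], namely any $T$ with $T^*\mu=\lambda$ for a pair $(\lambda,\mu)$ satisfying (2.2).

## 5. Problems with smooth data

We next show that smoothness does not restore stability. The following lemma is a relative of the theorem of Azagra and Ferrera [13] on smooth convex functions with a prescribed set of minimizers. Here the prescribed set need not be convex.

**Lemma 5.1** *Let $Z\subset R\times R^n$ be a closed set with convex sections $Z(t)=\{x:(t,x)\in Z\}$. Suppose that $|x|\leq c(1+|t|)$ on $Z$ for some $c$. Then there is a convex $C^\infty$ function $H$ on $R\times R^n$ such that $H(t,x)\geq t^2$, with equality exactly on $Z$.*

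(Proof) Let $(t_0,x_0)\notin Z$. Choose an affine function $a$ with $a(x_0)>0$ and $a<0$ on $Z(t_0)$, taking $a=1$ if this section is empty. By compactness there is $\delta>0$ such that $a(x)<0$ whenever $(t,x)\in Z$ and $|t-t_0|\leq\delta$. On the rest of $Z$, the quotient $a(x)/(t-t_0)^2$ is bounded. After multiplying $a$ by a small positive number, the function
$$b(t,x)=a(x)-(t-t_0)^2$$
is nonpositive on $Z$ and positive at $(t_0,x_0)$. Choose a sequence $b_1,b_2,\dots$ of such functions for which the sets $\{b_j>0\}$ cover the complement of $Z$.

Put $\theta(r)=0$ for $r\leq0$ and $\theta(r)=\int_0^r\exp(-1/\sigma)\,d\sigma$ for $r>0$. Then $\theta$ is $C^\infty$, $0\leq\theta'\leq1$ and $\theta''\geq0$. The function $H_j=t^2+\theta(b_j)$ is convex, since its Hessian is
$$2(1-\theta'(b_j))\,dt\otimes dt+\theta''(b_j)\,db_j\otimes db_j .$$
Choose $0<c_j\leq2^{-j}$ so that all derivatives of $c_j\theta(b_j)$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on the ball of radius $j$ about the origin. Then
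$$H=t^2+\sum_jc_j\theta(b_j)=\Big(1-\sum_jc_j\Big)t^2+\sum_jc_jH_j$$
has the required properties. ∎

Since $H-t^2$ attains its minimum on $Z$, we have
$$\nabla H(t,x)=(2t,0)\qquad\forall(t,x)\in Z.\tag{5.1}$$

**Theorem 5.1** *Let $D=R^3_+$. There is a convex $C^\infty$ function $H:R^4\to R$ such that the problem*
$$\text{minimize }\ f(t,w,s)=(H(t,w,s),\,-t,\,s)\qquad\text{subject to }\ w_1\leq u_1,\ \ w_2\leq u_2$$
*satisfies $\dim_HN(u)=2$ for every $u\in R^2$. The same holds for the constraint $w=u$.*

(Proof) Enumerate the integer points of $R^2$ as $z_1,z_2,\dots$ with $|z_k|\leq k$. On the closed set $\tilde C=\bigcup_{k\geq1}(2k+C)$ define
$$\tilde q(2k+t)=z_k+q(t),\qquad\tilde g(2k+t)=g(t)\qquad(t\in C).$$
Let $H$ be given by Lemma 5.1 for
$$Z=\{(t,w,s):\ t\in\tilde C,\ (w-\tilde q(t),\,s-\tilde g(t))\in L\}.$$
Fix $u\in R^2$ and any $t_0\in\tilde C$ with $\tilde q(t_0)=u$. Put
$$\xi_0=(t_0,u,\tilde g(t_0))\in Z,\qquad y=f(\xi_0)=(t_0^2,-t_0,\tilde g(t_0)).$$

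Suppose that $(t,w,s)$ is feasible and $y-f(t,w,s)\in R^3_+$. Then $t\geq t_0>0$ and $t^2\leq H(t,w,s)\leq t_0^2$. Hence $t=t_0$ and $(t,w,s)\in Z$. Since $w-u$ has no positive coordinate, Lemma 3.1(1) gives $(t,w,s)=\xi_0$. Thus $y\in V(u)$.

Suppose that $T$ is a Pareto multiplier at $(u,y)$. By Lemma 2.1(1), the point $\xi_0$ minimizes $\langle\nu,f(t,w,s)-Tw\rangle$ over $R^4$ for some $\nu\neq0$. Differentiating in $s$ and $w$ and using (5.1), we obtain $\nu_3=0$ and $T^*\nu=0$. So $T$ maps $R^2$ into the plane $\nu^\perp$, which contains $d=(0,0,1)$.

Take $(v,s)$ and $\varepsilon$ from Lemma 3.1(2). Then $(t_0,u+v,\tilde g(t_0)+s)\in Z$, and
$$f(t_0,\ u+v,\ \tilde g(t_0)+s)=y+sd=y+Tv-\varepsilon d,$$
contrary to (2.1). Hence $y\in N(u)$.

Finally, choose $k$ with $u-z_k\in[0,1]^2$. The image of $N(u)$ under $y\mapsto(-y_2-2k,\,y_3)$ contains $\Gamma(u-z_k)$. Therefore $\dim_HN(u)=2$. ∎

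With two objectives the method still produces a large unstable set.

**Proposition 5.1** *For $p=2$, $m\geq2$ and any $D$, there is a closed convex problem with $\Omega=R^m$ and $\dim_H\Sigma=m$.*

(Proof) After a linear change of coordinates, $D=R_+^2$. Let $H$ be given by Lemma 5.1 for
$$Z=\{(t,w,s)\in R^3:\ t\in C,\ s^2\leq w-g(t)\leq1\}.$$
Put $\varphi(s,u)=(H(u_1,u_2,s),s)$ for $|s|\leq1$, and $+\infty$ otherwise. This problem is closed.

Let $(u_1,u_2)=(t,g(t))$ with $t\in C$. The first objective is minimized only at $s=0$, so $y=(t^2,0)\in V(u)$. Suppose that $T$ is a Pareto multiplier at $(u,y)$, and let $e_2$ be the second basis vector of $R^m$. Lemma 2.1(1) and (5.1) give $\nu_2=0$, and then $Te_2=(0,\sigma)$ for some $\sigma$. For small $\varepsilon>0$,
$$\varphi(\varepsilon(\sigma-1),\ u+\varepsilon e_2)=y+T(\varepsilon e_2)-(0,\varepsilon),$$
contrary to (2.1). So $\Sigma$ contains the product of the graph of $g$ and $R^{m-2}$. By Lemma 3.2 this set has dimension $m$. ∎

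# Part II: Stability at Almost Every Parameter

## 6. One parameter or two objectives

In this section we show that neither $m\geq2$ nor $p\geq3$ can be relaxed in Theorem 4.1.

**Lemma 6.1** *Let $Q$ be a convex subset of a finite-dimensional affine space $A$, and let $\omega$ be a nonconstant affine function on $A$. Call $z\in Q$ regular if $z\in\operatorname{ri}(\ell\cap Q)$ for some line $\ell\subset A$ on which $\omega$ is nonconstant. Then $\omega$ takes at most countably many values at irregular points.*

(Proof) Suppose first that $Q$ has empty interior in $A$. Choose a direction parallel neither to the affine hull of $Q$ nor to the level sets of $\omega$. The line through $z\in Q$ in this direction meets $Q$ only at $z$. Hence every point is regular.

We now use induction on $\dim A$, and assume that $Q$ has an interior point $z_0$. Interior points are regular, so an irregular point $z$ lies on a supporting hyperplane $G$.

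If $\omega$ is constant on $G$, then $\omega(z)$ is the infimum or the supremum of $\omega$ on $Q$. This case always occurs when $\dim A=1$.

Otherwise $z$ is irregular for $Q\cap G$ in the space $G$. By the first paragraph, $Q\cap G$ has nonempty interior in $G$. There are only countably many such hyperplanes, because the open cones from $z_0$ over the sets $\operatorname{ri}(Q\cap G)$ are pairwise disjoint. The induction hypothesis, applied to each of them, completes the proof. ∎

**Theorem 6.1** *For every convex problem with $m=1$, the set $\Sigma$ is at most countable.*

(Proof) Apply Lemma 6.1 with $A=R\times R^p$, $Q=E$ and $\omega(u,y)=u$. A line through $(u,y)$ on which $\omega$ is nonconstant has the form $\{(u+v,y+Tv):v\in R\}$. By Lemma 2.1(3), the point $(u,y)$ is irregular whenever $y\in N(u)$. ∎

For two objectives we use the following theorem (see also Caravenna and Daneri [15]).

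**Larman's theorem** ([14]) *Let $Q\subset R^n$ be a compact convex set with nonempty interior. The union of the relative boundaries of the sets $Q\cap G$, over all supporting hyperplanes $G$ of $Q$, has $\mathcal H^{n-1}$-measure zero.*

Intersecting with large balls extends the statement to closed convex sets with nonempty interior. It therefore applies to the epigraph $E$ of a closed problem with $\Omega\neq\emptyset$. We denote the resulting $\mathcal H^{m+p-1}$-null set by $\mathcal R$. Feasible parameters outside $\Omega$ lie in the boundary of a convex set, so they form a null set and can be ignored below.

**Theorem 6.2** *For every closed convex problem with $p\leq2$, the set $\Sigma$ has Lebesgue measure zero.*

(Proof) For $p=1$, Lemma 2.1(2) gives $\Sigma\cap\Omega=\emptyset$. Let $p=2$. We may assume that $D=R^2_+$.

Take $u\in\Omega$, $y\in N(u)$ and $(\lambda,\mu)$ as in (2.2). By Lemma 2.1(2), $\mu\notin\operatorname{int}D^0$. Up to scaling and an exchange of the objectives, $\mu=(1,0)$. Let $F$ be the face of $E$ on which equality holds in (2.2). It contains the ray
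$$\{(u,y+(0,s)):s\geq0\}.$$
We claim that the whole ray lies in the relative boundary of $F$.

Otherwise $u$ is a relative interior point of the projection of $F$ on $R^m$. This projection is the domain of the convex function
$$\psi(u')=\inf\{y_2':(u',y')\in F\}.$$
Since $y$ is efficient, $\psi(u)=y_2$ is finite. A convex function that is finite at a relative interior point of its domain has a subgradient there ([16], Theorems 7.2 and 23.4). Let $\lambda'$ be such a subgradient, and put $Tv=(\langle\lambda,v\rangle,\langle\lambda',v\rangle)$.

If $(u+v,y+Tv-d)\in E$ with $d\in R^2_+$, then (2.2) gives $d_1=0$. So this point belongs to $F$, and the subgradient inequality gives $d_2=0$. Thus $T$ is a Pareto multiplier, contrary to $y\in N(u)$. This proves the claim.

For $i=1,2$, the image $\mathcal R_i$ of $\mathcal R$ under $(u,y)\mapsto(u,y_i)$ is Lebesgue null in $R^{m+1}$. For each $u\in\Sigma\cap\Omega$, the section of $\mathcal R_1$ or of $\mathcal R_2$ at $u$ contains a half-line. By Fubini's theorem, these $u$ form a null set. ∎

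**Corollary 6.1** *For given $m$, $p$ and $D$, the following statements are equivalent.*

*(1) Every closed convex problem is Pareto stable at almost every $u$.*

*(2) Every compact convex problem with $\Omega\neq\emptyset$ is Pareto stable at some $u\in\Omega$.*

*(3) $m=1$ or $p\leq2$.*

(Proof) Clearly (1) implies (2). Theorem 4.1 shows that (2) implies (3). Theorems 6.1 and 6.2 show that (3) implies (1). ∎

Larman's theorem also shows that full dimension cannot be strengthened to positive measure in Theorem 4.1.

**Proposition 6.1** *For every closed convex problem, $\mathcal H^{p-1}(N(u))=0$ for almost every $u$.*

(Proof) Let $u\in\Omega$ and $y\in N(u)$. Take $(\lambda,\mu)$ as in (2.2), the corresponding face $F$, and any $T$ with $T^*\mu=\lambda$. The affine set $A$ of Lemma 2.1(3) satisfies $E\cap A=F\cap A$. If $(u,y)$ were in $\operatorname{ri}F$, it would be in $\operatorname{ri}(E\cap A)$, and $T$ would be a Pareto multiplier. Hence $\{u\}\times N(u)\subset\mathcal R$.

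By Eilenberg's inequality ([12], Theorem 7.7), almost every section $\{y:(u,y)\in\mathcal R\}$ of the $\mathcal H^{m+p-1}$-null set $\mathcal R$ is $\mathcal H^{p-1}$-null. ∎

## 7. Definable and analytic problems

Fix an o-minimal structure on the real field. Examples are the semialgebraic sets and the structure $R_{\rm an}$, in which restrictions of real analytic functions to compact boxes are definable. We use three standard facts [17]:

- A definable set-valued map with nonempty values has a definable selection.
- A definable map on a nonempty open set is $C^1$ on some ball, and its derivative is definable.
- A definable subset of $R^m$ without interior is a finite union of $C^1$ submanifolds of dimension less than $m$.

Tools of this kind give generic optimality conditions in scalar convex programming (Bolte, Daniilidis and Lewis [18]). The additional step below integrates the directions in which (2.1) fails, as in a continuous-time Frank–Wolfe method.

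**Theorem 7.1** *If the convex set $E$ and the cone $D$ are definable, then $\Sigma$ is a finite union of $C^1$ submanifolds of dimension less than $m$.*

(Proof) By Definition 2.1, the sets $\{(u,y):y\in N(u)\}$ and $\Sigma$ are definable. Suppose that $\Sigma$ has an interior point. Then on some open ball there is a definable $C^1$ map $\eta$ with $\eta(u)\in N(u)$.

The derivative $\eta'(u)$ is not a Pareto multiplier at $(u,\eta(u))$. Hence, on a smaller ball, there are $C^1$ maps $v(u)\in R^m$ and $d(u)\in D\setminus\{0\}$ such that
$$z(u):=\big(u+v(u),\ \eta(u)+\eta'(u)v(u)-d(u)\big)\in E .$$

Let $u(t)$, $0\leq t\leq\delta$, be a solution of $\dot u=v(u)$ in this ball, with $\delta>0$. Put $\gamma(t)=(u(t),\eta(u(t)))$. Then
$$\gamma(t)+\dot\gamma(t)=z(u(t))+(0,d(u(t))).$$
Multiplying by $e^{t-\delta}$ and integrating, we obtain
$$\gamma(\delta)-(0,\bar d)=e^{-\delta}\gamma(0)+\int_0^\delta e^{t-\delta}z(u(t))\,dt,\qquad\text{where }\ \bar d=\int_0^\delta e^{t-\delta}d(u(t))\,dt .$$

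The right-hand side of the first equation is the barycentre of a probability measure on a compact subset of $E$. It lies in the convex hull of that subset, and hence in $E$. Moreover $\bar d\in D$, and $\bar d\neq0$ because $\langle\mu_0,\bar d\rangle>0$ for $\mu_0\in\operatorname{int}D^0$. Therefore $\eta(u(\delta))\notin V(u(\delta))$, a contradiction. So $\Sigma$ has no interior. ∎

**Corollary 7.1** *Let $D$ be semialgebraic. Let $f:R^n\to R^p$ be $D$-convex, let $h_1,\dots,h_m:R^n\to R$ be convex, and suppose that all these functions are real analytic. For the problem*
$$\text{minimize }f(x)\quad\text{subject to }\ h_i(x)\leq u_i\quad(i=1,\dots,m),$$
*the set $\Sigma$ is contained in a countable union of $C^1$ submanifolds of dimension less than $m$. In particular, the function $H$ of Theorem 5.1 cannot be chosen real analytic.*

(Proof) Let $E_k$, $N_k$ and $\Sigma_k$ refer to the problem with the additional constraint $x\in[-k,k]^n$. The set $E_k$ is definable in $R_{\rm an}$, so Theorem 7.1 applies to $\Sigma_k$.

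Let $y\in N(u)$, and write $y=f(x)$ with $x$ feasible. Choose $k$ with $x\in(-k,k)^n$. Then $y$ is efficient for the restricted problem. For any $T$ there are $v$ and $d\in D\setminus\{0\}$ such that $(u+v,y+Tv-d)\in E$. Let $x'$ be a decision vector that realizes this inclusion. By convexity, the point $x+\varepsilon(x'-x)$ shows that
$$(u+\varepsilon v,\ y+\varepsilon Tv-\varepsilon d)\in E_k$$
for small $\varepsilon>0$. Hence $y\in N_k(u)$, and $\Sigma\subset\bigcup_k\Sigma_k$. ∎

## 8. Conclusion

With at least three objectives and two parameters, Tanino's stability theorem has no general Pareto counterpart, even if stability is required at only one interior parameter value. For every admissible ordering cone, a compact convex problem can lack multipliers on a part of its efficient set of full dimension, at all interior parameter values at once. For $R^3_+$ this also occurs with $C^\infty$ data.

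Pareto stability does hold almost everywhere for convex problems with one parameter, for closed convex problems with at most two objectives, and for definable convex problems. In compact problems the failure concerns attainment alone: at interior parameter values, the Pareto supremum (S2) of [1] recovers the whole efficient set from the dual values.
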